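# Semi-algebraic constraints and long-branch attraction: what the inequalities are worth under the CFN and Jukes–Cantor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic tree model satisfies polynomial equations (invariants) and polynomial inequalities (semi-algebraic constraints). This paper determines the statistical value of the inequalities under the CFN and Jukes–Cantor models. For every binary tree with positive finite branch lengths we give two closed formulas, exact up to factors depending only on the number of leaves. The first is the number of sites needed to separate the tree from all other topologies, and maximum likelihood attains it. The second is the number needed to separate it from their varieties. The two have the same order outside an explicit Felsenstein zone. Inside it, the second can have the order of the square of the first, and is never of larger order. Every estimator whose errors are exactly symmetric between the two wrong resolutions of each edge needs the second number. For CFN quartets with two equal non-sister branches whose length tends to infinity, we also identify regimes in which maximum likelihood attracts and repels the long branches.

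## 1. Introduction and preliminaries

This paper studies how the number of sites needed to infer a tree depends on the inequalities satisfied by the substitution model. Phylogenetic invariants were introduced [2, 11] largely in response to long-branch attraction [7], the tendency of a method to join long branches which are not sisters. Invariants do not detect the sign of a branch length. That information is carried by the semi-algebraic constraints.

Hill, Roch and Rodriguez [9] solved the maximum likelihood problem for 3-leaf CFN trees with generic data. They found that the inequalities violated by the data decide which estimated branch lengths are zero or infinite. They suggested that the inequalities might also explain the behavior of maximum likelihood on larger trees, and long-branch attraction in particular. Casanellas, Fernández-Sánchez and Garrote-López [1] asked the related question of how much the inequalities add to the invariants.

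We give a quantitative answer for any fixed number of leaves and all branch lengths. It rests on one geometric fact. Suppose that two long branches are attached at opposite ends of an edge. Exchange them, and give that edge a *negative* length. After two other lengths are adjusted, the distribution changes only in terms which involve both long branches. The varieties of the two topologies are therefore nearly tangent, and to first order only an inequality tells them apart. We prove that, up to constant factors, this is the only way in which the inequalities help to identify the topology.

The rest of Section 1 sets up the model. Section 2 states the results, and Section 3 compares them with earlier work. The proofs are in Sections 4 and 5.

### 1.1. Data and model of evolution

A *topology* $\tau$ is an unrooted binary tree with leaf set $[n]$, where $n\ge4$. Each edge $g$ has a *Hadamard parameter* $\theta_g\in[0,1]$, and we call $-\log\theta_g$ its *length*.

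There are $\kappa=2$ states (CFN) or $\kappa=4$ states (Jukes–Cantor). The state at an arbitrary root is uniform. Along $g$ the state is copied with probability $\theta_g$, and is otherwise redrawn uniformly. The leaf states have a distribution $p(\tau,\theta)$ which is polynomial in $\theta$. Put
$$\mathcal M_\tau:=\{p(\tau,\theta):\theta\in[0,1]^{E(\tau)}\}.$$
Let $\mathcal V_\tau$ be the set of probability vectors which satisfy every polynomial equation valid on $\mathcal M_\tau$.

The data are $N$ independent sites drawn from $p:=p(T,\theta)$, where $\theta\in(0,1)^{E(T)}$. Their empirical distribution is $\hat p$. An *estimator* is a possibly randomized map from data to topologies.

The two *neighbors* of $\tau$ at an internal edge are the other topologies obtained by contracting that edge and resolving it again. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $n$.

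### 1.2. Fourier coordinates and Hadamard conjugation

Give half of the states the sign $+1$ and the others the sign $-1$. Let $\sigma_i$ be the sign at leaf $i$. In both models, signs flip independently across edges with probabilities $(1-\theta_g)/2$.

For a probability vector $z$ and $R\subseteq[n]$, let $q_R(z):=\mathbb E_z\prod_{i\in R}\sigma_i$. If $|R|$ is even, then $q_R(p(\tau,\theta))$ is the product of the $\theta_g$ over the edges which split $R$ into two odd parts [8].

For disjoint nonempty leaf sets $I,J$, an edge *induces* $I|J$ if it separates $I$ from $J$. A topology *displays* $I|J$ if it has such an edge. Where the logarithms exist, set
$$\Lambda_{I|J}(z):=2^{2-|I\cup J|}\sum_{R\subseteq I\cup J,\ |R|\text{ even}}(-1)^{|R\cap I|}\log q_R(z).$$
Orthogonality of characters gives Hadamard conjugation [8]: for $\theta\in(0,1)^{E(\tau)}$,
$$\Lambda_{I|J}(p(\tau,\theta))=\text{the total length of the edges of $\tau$ inducing }I|J.\tag{1.1}$$

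### 1.3. The maximum likelihood problem

*Maximum likelihood* returns the topology $\tau$ minimizing $\min_{z\in\mathcal M_\tau}\mathrm{KL}(\hat p\|z)$, with ties broken uniformly. *Algebraic maximum likelihood* does the same with $\mathcal V_\tau$ in place of $\mathcal M_\tau$.

Let $H(z,p)^2:=\sum_x(\sqrt{z_x}-\sqrt{p_x})^2$ be the squared Hellinger distance. Define
$$\Delta:=\min_{\tau\ne T}H(p,\mathcal M_\tau),\qquad \Delta_{\rm alg}:=\min_{\tau\ne T}H(p,\mathcal V_\tau).$$

## 2. Main result: the value of the semi-algebraic constraints

### 2.1. Key definitions and notation

**Definition 2.1** (Representative leaves). Let $e=uv$ be an internal edge of $T$, and put $t:=\theta_e$. Let $A,B$ be the subtrees attached at $u$, and $C,D$ those attached at $v$. For a leaf $i$, let $\rho_i$ be the product of the parameters on the path from $i$ to the nearer endpoint of $e$.

The *representatives* $a,b,c,d$ are the leaves of $A,B,C,D$ with the largest $\rho_i$, with ties going to the smallest label. We name the subtrees so that $\rho_a\le\rho_b$ and $\rho_c\le\rho_d$.

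**Definition 2.2** (The quantities $\pi_e,r_e,\varphi_e,s_e$). For an edge set $F$, put $w(F):=\prod_{g\in F}(1-\theta_g)$. Let $\pi_e$ be the largest $w(F)$ among sets $F$ whose deletion separates the leaves of $A\cup B$ from those of $C\cup D$.

Write $q_{ij}:=q_{\{i,j\}}(p)$ and $Q_e:=\max(q_{ab},q_{cd},q_{ad},q_{bc})$. Set
$$r_e:=\frac{(1-t)\,q_{ab}\,q_{cd}}{\sqrt{\pi_e}\,Q_e},\qquad \varphi_e:=\max\Big(1,\frac{q_{bd}}{Q_e}\Big),\qquad s_e:=\frac{r_e}{\varphi_e}.$$

Equivalently,
$$\begin{aligned}r_e&=\frac{1-t}{\sqrt{\pi_e}}\min\Big(\rho_a\rho_b,\ \rho_c\rho_d,\ \frac{\rho_a\rho_d}{t},\ \frac{\rho_b\rho_c}{t}\Big),\\ s_e&=\frac{1-t}{\sqrt{\pi_e}}\min\Big(\rho_a\rho_b,\ \rho_c\rho_d,\ \frac{\rho_a\rho_c}{t}\Big).\end{aligned}\tag{2.1}$$

We say that $e$ is in the *Felsenstein zone* if $\varphi_e>1$. This means that the representatives have a unique closest pair, and that this pair lies on opposite sides of $e$.

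### 2.2. Statement of main result

**Theorem 2.3** (Distance to the other models and to their varieties). Under the CFN or Jukes–Cantor model, for every $T$ and every $\theta\in(0,1)^{E(T)}$,
$$\Delta\asymp\min_e r_e,\qquad \Delta_{\rm alg}\asymp\min_e\frac{r_e}{\varphi_e},$$
where $e$ ranges over the internal edges. Consequently
$$\Delta^2\lesssim\Delta_{\rm alg}\le\Delta\lesssim\Delta_{\rm alg}\max_e\varphi_e .$$

These distances determine sequence length requirements. Say that an estimator has *symmetric errors* if, on every tree with positive finite lengths, it returns the two neighbors at each internal edge with equal probability. For $n=4$, this says that the two wrong topologies are always equally likely.

**Theorem 2.4** (Sequence length). In the setting of Theorem 2.3, the following hold for all $N$, with $C_n$ depending only on $n$.

1. Maximum likelihood errs with probability at most $C_n\exp(-N\Delta^2/C_n)$. Algebraic maximum likelihood satisfies the same bound with $\Delta_{\rm alg}$ in place of $\Delta$.
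2. Suppose that an estimator returns $T$ with probability at most $1-\eta$ under every distribution in $\bigcup_{\tau\ne T}\mathcal M_\tau$. Then under $p$ it errs with probability at least $\eta^2\exp(-C_nN\Delta^2)$. If the hypothesis holds on $\bigcup_{\tau\ne T}\mathcal V_\tau$, then the bound holds with $\Delta_{\rm alg}$ in place of $\Delta$.
3. An estimator with symmetric errors errs under $p$ with probability at least $\frac14\exp(-C_nN\Delta_{\rm alg}^2)$.

The hypothesis on the varieties covers any procedure which returns $T$ only after valid tests have rejected the invariants of every other topology. Table 1 evaluates the formulas for quartets.

| Long pendant branches | Order of $\Delta^{-2}$ | Order of $\Delta_{\rm alg}^{-2}$ |
|---|---|---|
| one | $\rho^{-2}$ | $\rho^{-2}$ |
| two, not sisters | $\rho^{-2}$ | $\rho^{-4}$ |
| two sisters, three, or four | $\rho^{-4}$ | $\rho^{-4}$ |

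*Table 1. Sites needed when each long branch has parameter $\rho\to0$ and the other parameters are fixed.*

### 2.3. Four leaves in the Felsenstein zone

Consider the CFN model on $T=12|34$ with internal parameter $t$. Fix $\theta_2,\theta_4\in(0,1)$. As $N\to\infty$, let $\theta_1=\theta_3=\rho\to0$ and $t\to t_\infty\in(0,1]$. Write
$$T_{\rm LBA}:=13|24,\qquad T':=14|23,\qquad\gamma:=t_\infty\theta_2\theta_4 .$$
Then $p$ tends to a strictly positive vector $p_0$.

Let $\psi$ be the direction which changes $(q_{13},q_{1234})$ by $(1/\gamma,-1)$ and fixes the other Fourier coordinates. A *regular score* for $T$ is a function $S$ of the pattern frequencies with two properties:

- Near $p_0$ it is $C^3$, nonnegative, and zero on $\mathcal V_T$.
- Its second derivative at $p_0$ in the direction $\psi$ is positive.

The score $S'$ for $T'$ is obtained by exchanging leaves 1 and 3. Regular scores include the criterion of algebraic maximum likelihood and the squared Euclidean distance to the variety. They also include the squared distance of the flattening from rank two, used in the SVD method [6].

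**Theorem 2.5** (Attraction and repulsion). In this setting the following hold, where $\Phi$ is the standard normal distribution function.

(i) Suppose that $N\rho^2\to0$. For all large $N$, maximum likelihood returns $T_{\rm LBA}$ with probability greater than $0.37$. It returns the true tree with probability less than $0.32$.

(ii) Suppose that $N\rho^2\to\infty$ and
$$(1-t)\rho\sqrt{\frac{2N}{\theta_2^{-2}+\theta_4^{-2}-2}}\longrightarrow\mu\in[0,\infty).$$
The probabilities that maximum likelihood returns $T$, $T_{\rm LBA}$ and $T'$ tend respectively to
$$\int_0^\infty\Phi(x)\Phi'(x-\mu)\,dx,\qquad \Phi\Big(\frac{\mu}{\sqrt2}\Big)\Phi\Big(-\frac{\mu}{\sqrt2}\Big),\qquad \int_0^\infty\Phi(x)\Phi'(x+\mu)\,dx .$$

(iii) Suppose that $t<1$ is fixed, $N\rho^2\to\infty$ and $N\rho^4\to0$. Then maximum likelihood returns $T$ with probability tending to one. For every regular score, however, $\mathbb P[S'(\hat p)<S(\hat p)]\to\frac12$.

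## 3. Discussion of novel contribution

The closest earlier work is [1], which compares Euclidean distances to quartet varieties and to their stochastic parts. It shows that the two can rank topologies differently for data near a long-branch quartet with a non-stochastic internal edge. Simulations have also shown benefits from forbidding negative lengths [10] and from using the signs of invariants [17].

Theorem 2.3 measures this effect in the distance which governs sequence length, for data from actual trees. The gain from the inequalities is bounded outside the Felsenstein zone, and can be quadratic inside it. Thus invariants used alone are inefficient in the very setting for which they were introduced.

The use of Hellinger distance for sequence length bounds follows [16]. Bounds involving long and short branches appear in [12], and bounds for maximum likelihood as $n\to\infty$ appear in [15].

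Theorem 2.5 reconciles several observations about maximum likelihood.

- Part (i) proves, for the CFN model, the long-branch joining which Parks and Goldman [13] found by simulation. Susko and Roger [19] attribute it to the larger effective model of the joined tree, and our proof makes that explanation precise. Attraction was proved in [14] in a different regime, with $N$ fixed and all branches short.
- At $\mu=0$, the limits in part (ii) are $\frac38,\frac14,\frac38$. This is the long-branch repulsion discovered by Susko [18] through a normal approximation at a fixed star tree.
- As $\mu\to\infty$, the two error probabilities are $e^{-(1+o(1))\mu^2/4}$ and $e^{-(1+o(1))\mu^2/2}$. Almost every error then joins the long branches.

Theorem 2.4(3) shows that no correction can remove this asymmetry exactly and keep the efficiency of maximum likelihood. In the middle row of Table 1, exact symmetry raises the requirement from $\rho^{-2}$ to $\rho^{-4}$ sites.

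**Remark 3.1.** The order $\rho^{-4}$ is attained. Let $g_{12|34}:=q_{1234}+q_{12}q_{34}-q_{13}q_{24}-q_{14}q_{23}$, and define the other two $g_\tau$ by relabeling. On a quartet, $g_\tau$ vanishes for both wrong topologies and equals $2(1-t^2)\theta_1\theta_2\theta_3\theta_4$ for the true one.

Each disjoint pair of sites gives unbiased estimates $\hat g_\tau\in[-4,4]$, with average $\bar g$ over the three topologies. Let the pair vote for $\tau$ with probability $\frac13+(\hat g_\tau-\bar g)/24$. The plurality winner, with ties broken uniformly, has symmetric errors. By Hoeffding's inequality it needs $O(\rho^{-4})$ sites.

The results have three limits. The constants depend on $n$, so we make no claim about growing trees. Theorem 2.4(3) concerns exact symmetry only. Theorem 2.5 is proved only for the CFN model.

## 4. Proof of the main result

Section 4.1 bounds the distances from above by moving to a nearby tree. Section 4.2 bounds them from below by exhibiting a violated constraint. Section 4.3 combines the two.

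Fix an internal edge $e$, and write $\pi:=\pi_e$. Taking $F=\{e\}$ shows that $\pi\ge1-t$.

Call a leaf *strong* if $\rho_i\ge2^{-n}$, and *weak* otherwise. Let $F_0$ be the set of edges with $\theta_g<\frac12$. The path from any weak leaf to its endpoint of $e$ meets $F_0$. Also, $w(F\cup F_0)\gtrsim w(F)$ for every $F$.

### 4.1. Nearby trees of another topology

Write $p_I$ for the marginal distribution of a leaf set $I$. We identify subtrees with their leaf sets and write $AB$ for $A\cup B$.

**Lemma 4.1.** If deleting $F$ separates $I$ from $J$, then $p_{I\cup J}\gtrsim w(F)\,p_Ip_J$ pointwise. In particular, $p\gtrsim\pi\,p_{AB}\,p_{CD}$. If $a$ is weak then $p_{AB}\gtrsim p_Ap_B$, and if $c$ is weak then $p_{CD}\gtrsim p_Cp_D$.

*Proof.* Let $p^F$ be obtained by setting $\theta_g=0$ for $g\in F$. Each transition probability on an edge $g$ lies between $1-\theta_g$ and $\kappa$ times its value at $\theta_g=0$. Hence
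$$p_{I\cup J}\ge w(F)\,p^F_{I\cup J}=w(F)\,p^F_I\,p^F_J\ge\kappa^{-2|F|}w(F)\,p_Ip_J .$$
For the last two claims take $F=F_0$. □

For a leaf pattern $x$ and $X\in\{A,B,AB\}$, define a function of the state $s$ by
$$m_X(s):=\frac{\mathbb P[x_X\mid\text{state $s$ at }u]}{p_X(x_X)}-1 .$$
Define $m_C,m_D,m_{CD}$ in the same way at $v$. Let $\langle\cdot\rangle$ denote the average over $s$. Then $\langle m_X\rangle=0$ and $|m_X|\le\kappa$.

Let $\theta_A$ be the parameter of the *stem* of $A$, the edge which joins it to $u$. Then $m_A$ is proportional to $\theta_A$, and $p_A$ does not depend on $\theta_A$. The same holds for $B,C,D$.

**Lemma 4.2.** We have $|m_A|\lesssim\rho_a$, $|m_B|\lesssim\rho_b$, $|m_C|\lesssim\rho_c$, and $|m_D|,|m_{CD}|\lesssim\rho_d$.

*Proof.* Compute $m$ recursively from the leaves. Crossing an edge $g$ multiplies it by $\theta_g$. At a vertex, two functions combine to
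$$m=\frac{m_1+m_2+m_1m_2-\langle m_1m_2\rangle}{1+\langle m_1m_2\rangle}.$$
Let $M$ be the larger of their supremum norms. If $M\le\frac12$, then $|m|\le4M$. Otherwise $|m|\le\kappa\le2\kappa M$. Induction gives the claim. □

Let $\chi^2(z):=\sum_x(z_x-p_x)^2/p_x$, which is at least $H(z,p)^2$. Suppose that $p=\Pi\Gamma$ and $z=\Pi\Gamma'$ pointwise, where $\Pi$ is a probability vector and $\Gamma\gtrsim\pi$. Then
$$\chi^2(z)\lesssim\max|\Gamma'-\Gamma|^2/\pi.\tag{4.1}$$

**Proposition 4.3.** There are neighbors $\tau,\tau'$ of $T$ and points $z\in\mathcal M_\tau$ and $z'\in\mathcal V_{\tau'}$ with $\chi^2(z)\lesssim r_e^2$ and $\chi^2(z')\lesssim s_e^2$.

*Proof.* **The point $z$.** It suffices to make some internal parameter equal to 1, since the distribution then lies in the model of a neighbor. After exchanging the two sides of $e$ if necessary, the first minimum in (2.1) is $\rho_a\rho_b$ or $\rho_a\rho_d/t$. In the latter case, comparison with $\rho_c\rho_d$ gives $\rho_a\le t\rho_c$.

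Suppose first that $a$ is strong. In both cases the minimum is at least $\rho_a^2\gtrsim1$. We have $p=p_{AB}\,p_{CD}(1+t\langle m_{AB}m_{CD}\rangle)$. Replace $t$ by 1. Lemma 4.1 and (4.1) give $\chi^2(z)\lesssim(1-t)^2/\pi\lesssim r_e^2$.

Suppose now that $a$ is weak. By Lemma 4.1, $p=p_A\,p_B\,p_{CD}\,\Gamma$ with
$$\Gamma=1+\langle m_Am_B\rangle+t\langle(m_A+m_B+m_Am_B)\,m_{CD}\rangle\gtrsim\pi .$$

If the minimum is $\rho_a\rho_b$, replace $(\theta_A,\theta_B,t)$ by $(t\theta_A,t\theta_B,1)$. Only the terms containing $m_Am_B$ change. Lemma 4.2 gives $|\Gamma'-\Gamma|\lesssim(1-t)\rho_a\rho_b$.

If the minimum is $\rho_a\rho_d/t$, put $\lambda:=\max(t,\theta_A)$. Replace $(\theta_A,\theta_B,t)$ by $(\theta_A/\lambda,\lambda\theta_B,t/\lambda)$. If $\lambda=t$, this contracts $e$. Otherwise it contracts the stem of $A$. That stem is then internal, because a pendant stem would have $\theta_A=\rho_a\le t$. Only the terms containing $m_Am_{CD}$ change, and
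$$|\Gamma'-\Gamma|\lesssim t(\lambda^{-2}-1)\rho_a\rho_d\le2(1-t)\rho_a\rho_d/t .$$

In both cases (4.1) gives $\chi^2(z)\lesssim r_e^2$.

**The point $z'$.** Let $\varepsilon\le2^{-n}$ be a small constant. If $\rho_a\rho_c/t\ge\varepsilon\min(\rho_a\rho_b,\rho_c\rho_d)$, then $s_e\ge\varepsilon r_e$ and we take $z'=z$.

Otherwise $\rho_a$, $\rho_c$ and $\rho_a\rho_c/t$ are all less than $\varepsilon$, and $s_e=(1-t)\rho_a\rho_c/(t\sqrt\pi)$. Both $a$ and $c$ are weak, so $p=p_Ap_Bp_Cp_D\,\Gamma$ with $\Gamma\gtrsim\pi$. Abbreviate $\langle m_Am_B\rangle$ to $[AB]$, and similarly for other products. Conditioning on whether the state is copied along $e$ gives
$$\begin{aligned}\Gamma={}&1+[AB]+[CD]+(1-t)[AB][CD]+t\big([AC]+[AD]+[BC]+[BD]\big)\\&+t\big([ABC]+[ABD]+[ACD]+[BCD]+[ABCD]\big).\end{aligned}$$

Let $\tau'$ be the neighbor $AD|BC$. Give its central edge the parameter $1/t>1$, and multiply $\theta_B$ and $\theta_D$ by $t$. Let $z'$ be the value of the polynomial parametrization at these parameters. The same expansion applies to $z'$, and subtraction gives
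$$\Gamma'-\Gamma=(1-t)\Big((1+t^{-1})[AC]+[ABC]+[ACD]-[AB][CD]-t[AD][BC]\Big).$$
Every term contains both $m_A$ and $m_C$. Hence
$$|\Gamma'-\Gamma|\lesssim(1-t)\rho_a\rho_c/t\le\varepsilon\pi .$$
For small $\varepsilon$, the vector $z'$ is therefore nonnegative.

A polynomial identity in the parameters which holds on the unit cube holds for all real parameters. So $z'$ sums to one and lies in $\mathcal V_{\tau'}$. Finally, (4.1) gives $\chi^2(z')\lesssim s_e^2$. □

### 4.2. Constraints which separate the true tree

The first lemma is a weighted form of the representative quartet argument of [5].

**Lemma 4.4.** If $\tau$ displays $ab|cd$ for the representatives of every internal edge of $T$, then $\tau=T$.

*Proof.* We use induction on $n$, the case $n=4$ being clear. Take a cherry $\{i,j\}$ of $T$, with adjacent internal edge $e_0$. Let $i$ be the leaf of the cherry preferred by the rule of Definition 2.1.

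At every other internal edge, $i$ and $j$ lie in the same subtree, so $j$ is not a representative. Deleting $j$ and merging the two remaining edges at its neighbor therefore preserves these representative quartets. By induction, $\tau$ and $T$ agree after $j$ is deleted.

The quartet of $e_0$ has the form $ij|kl$. In the reduced tree, the paths from $i$ to $k$ and to $l$ part at the vertex adjacent to $i$. So $\tau$ must attach $j$ to the pendant edge of $i$. □

The next lemma controls Hadamard conjugation uniformly, even when some site patterns are very rare.

**Lemma 4.5.** Suppose that $t\ge\frac12$ and that $b,d$ are strong. Let $Y$ be the set of strong leaves, split by $e$ as $Y_1|Y_2$ with $b\in Y_1$. Let $W\subseteq\{a,c\}$ consist of weak leaves, and put $\rho_W:=\prod_{i\in W}\rho_i$. Let $I|J$ be a bipartition of $Y\cup W$ with $Y_1\subseteq I$ and $Y_2\subseteq J$.

There is $\varepsilon_0>0$, depending only on $n$, with the following property. If $z$ is a probability vector and $H(z,p)\le r\le\varepsilon_0\rho_W$, then $q_R(z)>0$ for all even $R\subseteq Y\cup W$, and
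$$|\Lambda_{I|J}(z)-\Lambda_{I|J}(p)|\lesssim\frac r{\rho_W}(\sqrt\pi+r).$$

*Proof.* Let $G$ be the group of sign vectors on $Y\cup W$ modulo a global sign. Its characters are indexed by the even subsets $R$. For $y\in G$, put
$$\omega(y):=\mathbb P[\sigma_Y=\pm y_Y]^{1/2}+r .$$
The probability here has the order of the largest $w(F)$ among edge sets $F$ whose flips produce $\pm y_Y$. Taking symmetric differences of edge sets shows that $\omega(y)\omega(y')\lesssim\omega(yy')$. Therefore
$$\omega*\omega\lesssim\omega.\tag{4.2}$$

Let $y^*$ be the sign vector of $I|J$. A set $F$ producing $\pm y^*_Y$ separates $Y_1$ from $Y_2$. Then $F\cup F_0$ separates $AB$ from $CD$. Hence
$$\omega(y^*)\lesssim\sqrt\pi+r.\tag{4.3}$$

Let $\nu$ be the law on $G$ of the leaf signs, after the sign of each $i\in W$ is replaced by the sign at its endpoint of $e$. The subtree of a weak representative has no strong leaf. The Fourier coefficients of $\nu$ are therefore $q_R(p)/\rho_{R\cap W}$.

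Define $\nu_z$ to have Fourier coefficients $q_R(z)/\rho_{R\cap W}$. It is obtained from the sign marginal of $z$ by inverting a binary symmetric channel in each coordinate $i\in W$. The entries of that inverse are at most $1/\rho_i$ in absolute value, and the coordinates in $Y$ are untouched. For any event $E$, the Cauchy–Schwarz inequality gives $\sum_{x\in E}|z_x-p_x|\le2r\sqrt{p(E)}+r^2$. Thus
$$|\nu_z-\nu|\lesssim(r/\rho_W)\,\omega .$$

The law $\nu$ is a convolution of factors $(1-\delta_g)\mathbf 1+\delta_gf_g$. Here $\delta_g=(1-\theta_g)/2$, while $\mathbf 1$ and $f_g$ are the point masses at the identity and at the flip caused by $g$. The edges which occur lie on paths between strong leaves, so they have $\theta_g\ge2^{-n}$. Each factor has convolution inverse $((1-\delta_g)\mathbf 1-\delta_gf_g)/\theta_g$. Consequently $|\nu^{-1}|\lesssim\nu\le\omega$.

Put $h:=(\nu_z-\nu)*\nu^{-1}$. By (4.2), $|h^{*j}|\le(C_nr/\rho_W)^j\omega$ for all $j\ge1$. For small $\varepsilon_0$, the series $\ell:=\sum_{j\ge1}(-1)^{j+1}h^{*j}/j$ therefore satisfies $|\ell|\lesssim(r/\rho_W)\omega$.

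Also $|\hat h(R)|\le\frac12$ and $1+\hat h(R)=q_R(z)/q_R(p)$. So $q_R(z)>0$ and $\hat\ell(R)=\log(q_R(z)/q_R(p))$. Fourier inversion gives $\Lambda_{I|J}(z)-\Lambda_{I|J}(p)=2\ell(y^*)$. Now apply (4.3). □

**Proposition 4.6.** If $\tau$ does not display $ab|cd$, then $H(p,\mathcal M_\tau)\gtrsim r_e$ and $H(p,\mathcal V_\tau)\gtrsim s_e$.

*Proof.* Let $\varepsilon$ denote a sufficiently small constant depending on $n$.

**Case 1: $t<\frac12$, or one of $b,d$ is weak.** Then $F_0$ separates $AB$ from $CD$, so $\pi\gtrsim1$. Consider the polynomials
$$f_1:=q_{ab}q_{cd}-q_{ad}q_{bc},\qquad f_2:=q_{ab}q_{cd}-q_{ac}q_{bd}.$$
At $p$ both equal $(1-t^2)P$, where $P:=\rho_a\rho_b\rho_c\rho_d$.

If $\tau$ displays $ac|bd$, then $f_1=0$ on $\mathcal V_\tau$. If it displays $ad|bc$, then $f_2=0$ on $\mathcal V_\tau$. In both cases $f_1\le0$ on $\mathcal M_\tau$.

Let $Q_i$ be the largest value at $p$ of the four coordinates in $f_i$. Then $Q_i^2\ge P$. If $H(z,p)\le r$, each Fourier coordinate changes by at most $2r$, so
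$$|f_i(z)-f_i(p)|\lesssim rQ_i+r^2 .$$
Hence $f_i(z)>0$ whenever $r\le\varepsilon(1-t)P/Q_i$. Since $Q_1=Q_e$ and $\max(Q_1,Q_2)=\varphi_eQ_e$, both bounds follow.

**Case 2: $t\ge\frac12$, and $b,d$ are strong.** Take $r=\varepsilon(1-t)\rho_W/\sqrt\pi$ in Lemma 4.5. Because $\pi\ge1-t$, we have $r\le\varepsilon\rho_W$ and $r\le\sqrt\pi$. The lemma gives
$$H(z,p)\le\frac{\varepsilon(1-t)\rho_W}{\sqrt\pi}\quad\Longrightarrow\quad|\Lambda_{I|J}(z)-\Lambda_{I|J}(p)|\le\frac{1-t}{3}.\tag{4.4}$$

First let $W$ contain all the weak leaves among $a,c$, and let $I|J$ be induced by $e$. By (1.1), $\Lambda_{I|J}(p)=-\log t\ge1-t$. The topology $\tau$ does not display $I|J$, so (1.1) gives $\Lambda_{I|J}=0$ for all of its interior parameters. After exponentiation this is a binomial invariant, which holds on $\mathcal V_\tau$. Thus (4.4) gives
$$H(p,\mathcal V_\tau)\gtrsim(1-t)\rho_W/\sqrt\pi\gtrsim s_e .$$

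By (2.1), $r_e\le(1-t)\min(\rho_a,\rho_c)/\sqrt\pi$. If $|W|\le1$, the same estimate therefore proves the bound for $\mathcal M_\tau$.

It remains to treat $\mathcal M_\tau$ when $a$ and $c$ are both weak. We use an inequality whose terms involve one weak leaf at a time. Put
$$\Lambda:=\Lambda_{Y_1a|Y_2}-\Lambda_{Y_1c|Y_2}.$$
On any tree, the edges inducing $Y_1ac|Y_2$ cancel in this difference. What remains is the length inducing $Y_1a|Y_2c$, minus the length inducing $Y_1c|Y_2a$.

Therefore $\Lambda(p)=-\log t$, whereas $\Lambda\le0$ for all interior parameters on $\tau$. By continuity, $\Lambda\le0$ wherever it is defined on $\mathcal M_\tau$. Applying (4.4) with $W=\{a\}$ and with $W=\{c\}$ gives
$$H(p,\mathcal M_\tau)\gtrsim(1-t)\min(\rho_a,\rho_c)/\sqrt\pi\ge r_e .\qquad\square$$

### 4.3. Final analysis

*Proof of Theorem 2.3.* Proposition 4.3 gives both upper bounds. For each $\tau\ne T$, Lemma 4.4 supplies an edge to which Proposition 4.6 applies. This gives both lower bounds.

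Of the stated consequences, only $\Delta^2\lesssim\Delta_{\rm alg}$ needs an argument. We have $(1-t)/\sqrt{\pi_e}\le1$. The square of the first minimum in (2.1) is at most $\min(\rho_a\rho_b,\rho_c\rho_d)$. It is also at most $(\rho_a\rho_b)(\rho_b\rho_c/t)\le\rho_a\rho_c/t$. Hence $r_e^2\le s_e$. □

*Proof of Theorem 2.4.* (1) If maximum likelihood errs, then $\mathrm{KL}(\hat p\|z)\le\mathrm{KL}(\hat p\|p)$ for some $z\in\mathcal M_\tau$ with $\tau\ne T$. Since $H^2\le\mathrm{KL}$, the triangle inequality gives $\mathrm{KL}(\hat p\|p)\ge\Delta^2/4$.

This divergence is the sum of the $\kappa^n$ terms $\hat p_x\log(\hat p_x/p_x)-\hat p_x+p_x$. Each term is at most the binary divergence of $\hat p_x$ from $p_x$. The binomial Chernoff bound therefore bounds the error probability by
$$2\kappa^n\exp\big(-N\Delta^2/(4\kappa^n)\big).$$
The same argument applies to the varieties.

(2) Take $z$ from Proposition 4.3 at an edge minimizing $r_e$. Then $\chi^2(z)\lesssim\Delta^2$ by Theorem 2.3. Let $E$ be the event that the estimator does not return $T$. By the Cauchy–Schwarz inequality,
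$$\eta^2\le\mathbb P_z[E]^2\le\mathbb P_p[E]\,(1+\chi^2(z))^N.\tag{4.5}$$
For the varieties, use $z'$ at an edge minimizing $s_e$.

(3) Take the same $z'\in\mathcal V_{\tau'}$. The topology $T$ is one of the two neighbors of $\tau'$ at some edge. The probabilities of returning these two neighbors are polynomials in the site distribution. They agree on $\mathcal M_{\tau'}$ by assumption and continuity, and hence on $\mathcal V_{\tau'}$. So $T$ is returned with probability at most $\frac12$ under $z'$. Apply (4.5) to $z'$ with $\eta=\frac12$. □

## 5. Proof of the four-leaf theorem

### 5.1. The three models near $p_0$

The Fourier coordinates with $|R|$ odd vanish on all three varieties. Group the remaining nonconstant coordinates as
$$\alpha:=(q_{12},q_{14}),\quad\beta:=(q_{23},q_{34}),\quad q:=q_{24},\quad y:=(q_{13},q_{1234}),$$
and put $f:=\alpha_1\beta_2-\alpha_2\beta_1$. At $p$ we have
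$$\alpha=\rho(\theta_2,t\theta_4),\quad\beta=\rho(t\theta_2,\theta_4),\quad q=t\theta_2\theta_4,\quad y=\rho^2(t,\theta_2\theta_4).$$
At $p_0$ we have $\alpha=\beta=y=0$ and $q=\gamma$.

Let $\mathcal K_q:=\{x\in\mathbb R^2:qx_1\le x_2,\ qx_2\le x_1\}$. Near $p_0$, the condition $\alpha\in\mathcal K_q$ expresses the 3-leaf constraints of [9] for the leaves $1,2,4$. The direction of $\alpha$ records where leaf 1 attaches to the path from 2 to 4. The direction of $\beta$ does the same for leaf 3, and the sign of $f$ records their order.

Near $p_0$, all three models therefore have $\alpha,\beta\in\mathcal K_q$, together with
$$\begin{aligned}\mathcal M_T:&\quad f\ge0,\quad y=(\alpha_2\beta_1/q,\ \alpha_1\beta_2),\\ \mathcal M_{T'}:&\quad f\le0,\quad y=(\alpha_1\beta_2/q,\ \alpha_2\beta_1),\\ \mathcal M_{T_{\rm LBA}}:&\quad f=0,\quad y=s(1,q),\quad s\ge\alpha_1\beta_2/q .\end{aligned}\tag{5.1}$$
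The first two descriptions are exact. The third is necessary, and it is sufficient when $\alpha,\beta\ne0$ and $s\le\min(|\alpha|/|\beta|,|\beta|/|\alpha|)$. Indeed, the squared pendant parameters of leaves 1 and 3 are $s|\alpha|/|\beta|$ and $s|\beta|/|\alpha|$. The squared internal parameter is $\alpha_1\beta_2/(qs)$.

The single-site estimates of $q_R$ and $q_{R'}$ have covariance $q_{R\triangle R'}-q_Rq_{R'}$. At $p_0$, the blocks $\alpha,\beta,y,q$ and the odd coordinates are therefore uncorrelated. Each of $\alpha,\beta,y$ has covariance matrix $\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$.

We use the norm given by the inverse covariance matrix. In this norm $(1,\gamma)$ is a unit vector, and $\mathcal K:=\mathcal K_\gamma$ is a wedge of angle $\arccos\gamma$, which is acute.

### 5.2. Proof of parts (i) and (ii)

We follow Chernoff's method [3, 4]. Let $p^*$ be the star distribution with pendant parameters $(\rho,\sqrt t\,\theta_2,\rho,\sqrt t\,\theta_4)$. It lies in all three models. In both regimes $\sqrt N(p-p^*)$ converges, so $\sqrt N(\hat p-p^*)$ has a Gaussian limit.

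Each of the three likelihood maximizers fits at least as well as $p^*$. It therefore lies within $O_P(N^{-1/2})$ of $p^*$. Since $p_0$ is strictly positive,
$$2N\,\mathrm{KL}(\hat p\|z)=N\|\hat p-z\|^2+o_P(1)$$
uniformly on that scale. The three minimized values thus converge jointly to the squared distances from the Gaussian vector to the limits of $\sqrt N(\mathcal M_\tau-p^*)$.

Let $\zeta$ be the component of the Gaussian $y$-block along $(1,\gamma)$. In both regimes it is standard normal and independent of the other blocks. Tildes denote coordinates centered at $p^*$ and multiplied by $\sqrt N$.

**Part (i).** By (5.1), the limit sets for $T$ and $T'$ have union $\{\tilde\alpha,\tilde\beta\in\mathcal K,\ \tilde y=0\}$. For $T_{\rm LBA}$, the vectors $\tilde\alpha,\tilde\beta$ lie on a common ray of $\mathcal K$, and $\tilde y\in\mathbb R_{\ge0}(1,\gamma)$. The coordinate $\tilde q$ is free.

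Let $X,X'$ be the independent standard Gaussian blocks for $\alpha,\beta$. Let $P_{\mathcal K}$ be the projection onto $\mathcal K$. In the limit, $T_{\rm LBA}$ wins strictly when $\zeta_+^2>L$, where
$$L:=\|P_{\mathcal K}X\|^2+\|P_{\mathcal K}X'\|^2-\max_{k\in\mathcal K,\ \|k\|=1}\big((X\cdot k)_+^2+(X'\cdot k)_+^2\big).$$
Choosing $k$ along the longer projection shows that $L\le\min(\|X\|^2,\|X'\|^2)$.

Moreover, $L=0$ in two disjoint cases:

- One of the projections is zero. The polar cone spans more than a right angle, so this has probability at least $1-(3/4)^2=7/16$.
- Both projections are nonzero and lie on the same boundary ray. This has probability $2(1/4)^2=1/8$.

The remaining event has probability at most $7/16$ and depends only on the directions of $X$ and $X'$. The variable $\min(\|X\|^2,\|X'\|^2)$ is independent of these directions and is exponential with mean 1. Since $\mathbb Ee^{-\zeta^2}=1/\sqrt3$,
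$$\mathbb P[\zeta_+^2>L]\ge\frac12\Big(1-\frac7{16\sqrt3}\Big)>0.373 .$$

Because $N\rho^2\to0$, the law of the data is within $o(1)$ in total variation of the law with $\rho=0$. That law is invariant under exchanging leaves 1 and 3, which exchanges $T$ and $T'$. So $T$ is returned with probability at most $(1-0.373)/2+o(1)$, which is eventually less than $0.32$.

**Part (ii).** Now $t\to1$ and $\gamma=\theta_2\theta_4$. At $p^*$, the vectors $\alpha=\beta$ lie at distance of order $\rho\gg N^{-1/2}$ from the boundary of the wedge. The wedge constraints therefore disappear in the limit.

Let $\xi$ be $1/\sqrt2$ times the component of $\tilde\alpha-\tilde\beta$ orthogonal to $(\theta_2,\theta_4)$. With a suitable orientation, $\sqrt Nf/\rho$ converges to a positive multiple of $\xi$, uniformly on bounded sets. On such sets the products $\alpha_i\beta_j$ differ from their values at $p^*$ by $o(N^{-1/2})$. By (5.1), the limit sets for $T$, $T'$ and $T_{\rm LBA}$ are
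$$\{\xi\ge0,\ \tilde y=0\},\qquad\{\xi\le0,\ \tilde y=0\},\qquad\{\xi=0,\ \tilde y\in\mathbb R_{\ge0}(1,\gamma)\},$$
with the remaining even coordinates free.

At $p$ we have $\alpha-\beta=\rho(1-t)(\theta_2,-\theta_4)$. The component of $(\theta_2,-\theta_4)$ orthogonal to $(\theta_2,\theta_4)$ has norm $2(\theta_2^{-2}+\theta_4^{-2}-2)^{-1/2}$. The $\xi$-coordinate of the Gaussian limit is therefore a variable $\hat\xi\sim\mathcal N(\mu,1)$, independent of $\zeta$.

Relative to the star, the three topologies reduce the squared distance by $\hat\xi_+^2$, $\hat\xi_-^2$ and $\zeta_+^2$. So $T$ wins when $\hat\xi>\max(0,\zeta)$, and $T'$ wins when $-\hat\xi>\max(0,\zeta)$. These events give the two integrals. Finally, $T_{\rm LBA}$ wins when the independent variables $\zeta+\hat\xi$ and $\zeta-\hat\xi$ are both positive. This gives the product formula. □

### 5.3. Proof of part (iii)

Here $\Delta$ has order $\rho$, so the claim about maximum likelihood follows from Theorem 2.4.

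Near $p_0$, the varieties $\mathcal V_T$ and $\mathcal V_{T'}$ are the smooth graphs over $(\alpha,\beta,q)$ given by the equations in (5.1), without the inequalities. Let $z$ and $z'$ be their points above the empirical value of $(\alpha,\beta,q)$. Since $N^{-1/2}\ll\rho$,
$$z'-z=\hat f\,(\psi+o_P(1)),\qquad \hat f:=f(\hat p)=(1-t^2)\theta_2\theta_4\,\rho^2\,(1+o_P(1)).$$

The residual $\mathbf d:=\hat p-z$ lies in the space $\mathcal E$ spanned by the $y$-coordinates and the odd coordinates. The vector $\sqrt N\mathbf d$ converges to a centered nondegenerate Gaussian vector $Z$ on $\mathcal E$. Its law is invariant under exchanging leaves 1 and 3.

Let $Q$ and $Q'$ be half the Hessians of $S$ and $S'$ at $p_0$, restricted to $\mathcal E$. The scores are nonnegative and vanish at $z$ and $z'$ respectively, so their gradients vanish there. Both points are within $O_P(\rho)$ of $p_0$, and $\rho^2\ll N^{-1/2}$. Taylor's theorem gives
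$$S(\hat p)=Q(\mathbf d)+O_P(\rho/N),\qquad S'(\hat p)=Q'\big(\mathbf d-(z'-z)\big)+O_P(\rho/N).$$

If $Q\ne Q'$, then $N(S'(\hat p)-S(\hat p))$ converges to $Q'(Z)-Q(Z)$. This variable is almost surely nonzero, and it changes sign when leaves 1 and 3 are exchanged. It is therefore negative with probability $\frac12$.

If $Q=Q'$, then
$$S'(\hat p)-S(\hat p)=-2\hat f\,Q(\mathbf d,\psi)+o_P(\rho^2N^{-1/2}),$$
because $\rho^4$ and $\rho/N$ are both $o(\rho^2N^{-1/2})$. Since $Q(\psi,\psi)>0$, the variable $Q(Z,\psi)$ is a centered nondegenerate Gaussian. The limiting probability is again $\frac12$. □

It remains to check that the examples in Section 2.3 are regular. The variety $\mathcal V_T$ is smooth at $p_0$, and $\psi$ is not tangent to it. By the implicit function theorem, the minimized divergence and the squared Euclidean distance are smooth near $p_0$, with positive second derivative along $\psi$.

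The flattening $12|34$ of $p_0$ has rank exactly two, so its squared distance from rank two is also smooth nearby. The normal space there consists of $\sigma_1\sigma_3$ times functions of $(\sigma_2,\sigma_4)$, and it contains $\psi$.

## References

[1] M. Casanellas, J. Fernández-Sánchez, and M. Garrote-López. Distance to the stochastic part of phylogenetic varieties. *Journal of Symbolic Computation*, 104:653–682, 2021.

[2] J. A. Cavender and J. Felsenstein. Invariants of phylogenies in a simple case with discrete states. *Journal of Classification*, 4:57–71, 1987.

[3] H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578, 1954.

[4] M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37:979–1012, 2009.

[5] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms*, 14:153–184, 1999.

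[6] N. Eriksson. Tree construction using singular value decomposition. In *Algebraic Statistics for Computational Biology*. Cambridge University Press, 2005.

[7] J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Systematic Zoology*, 27:401–410, 1978.

[8] M. D. Hendy and D. Penny. Spectral analysis of phylogenetic data. *Journal of Classification*, 10:5–24, 1993.

[9] M. Hill, S. Roch, and J. I. Rodriguez. Maximum likelihood estimation for unrooted 3-leaf trees: an analytic solution for the CFN model. *Bulletin of Mathematical Biology*, 86, 2024.

[10] M. K. Kuhner and J. Felsenstein. A simulation comparison of phylogeny algorithms under equal and unequal evolutionary rates. *Molecular Biology and Evolution*, 11:459–468, 1994.

[11] J. A. Lake. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Molecular Biology and Evolution*, 4:167–191, 1987.

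[12] I. Martyn and M. Steel. The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031, 2012.

[13] S. L. Parks and N. Goldman. Maximum likelihood inference of small trees in the presence of long branches. *Systematic Biology*, 63:798–811, 2014.

[14] S. Roch, M. Nute, and T. Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Systematic Biology*, 68:281–297, 2019.

[15] S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields*, 169:3–62, 2017.

[16] M. A. Steel and L. A. Székely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM Journal on Discrete Mathematics*, 15:562–575, 2002.

[17] J. G. Sumner, A. Taylor, B. R. Holland, and P. D. Jarvis. Developing a statistically powerful measure for quartet tree inference using phylogenetic identities and Markov invariants. arXiv:1608.04761, 2016.

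[18] E. Susko. Large sample approximations of probabilities of correct evolutionary tree estimation and biases of maximum likelihood estimation. *Statistical Applications in Genetics and Molecular Biology*, 10(1), 2011.

[19] E. Susko and A. J. Roger. Long branch attraction biases in phylogenetics. *Systematic Biology*, 70:838–843, 2021.
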